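\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,parskip,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Tloo}{\widehat{T}_{\mathrm{LOO}}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\ghat}{\hat{g}}
\newcommand{\phat}{\hat{p}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathbb{P}}}
\newcommand{\tod}{\xrightarrow{\;\mathcal{D}\;}}

\title{Leave-One-Out from Data Splitting: A Short Analysis of\\
Influence Function Estimators for Entropies and Divergences}
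\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Kandasamy, Krishnamurthy, P\'oczos, Wasserman and Robins states
that their leave-one-out estimator of a smooth density functional has mean squared
error $O(n^{-4s/(2s+d)}+n^{-1})$ for $s$-smooth densities in $d$ dimensions.
We give a short proof that treats functionals of one and two distributions together.
Inside a block of about $\sqrt n$ observations, the leave-one-out density estimates
can all be replaced by one estimate that ignores the block. The terms of the block
are then conditionally independent, and the triangle inequality finishes the proof.
No Efron--Stein inequality or covariance bound is needed. The argument allows
arbitrary pairs of sample sizes and also gives the asymptotic normality that those
authors conjectured.
\end{abstract}

\section{Introduction}
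\label{sec:intro}

Many procedures in statistics and machine learning need the value of an entropy or a
divergence when only samples are available. Substituting a density estimate into the
functional leaves a first order bias, which can be removed by adding a sample average
of the influence function. The classical way to do this estimates the density on one
half of the data and takes the average on the other. This data-split (DS) estimator
is easy to analyse: given the first half, the terms being averaged are independent.

Kandasamy et al.~\cite{kkpwr} proposed a leave-one-out (LOO) estimator, in which each
observation is paired with the density estimate built from all the others. Their main
result \cite[Theorems 5 and 7]{kkpwr} is that it converges as fast as the DS estimator,
for functionals of one or two distributions. The difficulty is that every term of the
average now depends on the whole sample.

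We show that this dependence need not be analysed at all. Let $r$ be the $L_2$ error
of the density estimate, and consider a block of $b$ observations. Removing the block
from the estimate moves it by $r\sqrt{b/n}$. After the removal we are in the DS
situation, and the fluctuation due to the density estimate averages over the block to
$r/\sqrt b$. For $b\approx\sqrt n$ both quantities are of order
\[
r\,n^{-1/4}\;\le\;\tfrac12\big(r^2+n^{-1/2}\big),
\]
and the right side is the desired root mean squared error. This paper contributes the
following.
\begin{enumerate}[leftmargin=*]
\item A self-contained proof of the LOO convergence theorem along these lines. It
consists of one elementary lemma on kernel estimates (Lemma~\ref{lem:kde}) and the
argument in Appendix~\ref{app:loo}. It also avoids a step of the original proof in
which a power of the bandwidth is lost (Section~\ref{sec:comparison}).
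\item The same proof covers two distributions with any sample sizes $n,m\ge2$. The
argument of \cite{kkpwr} needs $n$ and $m$ to be of the same order.
\item Asymptotic normality for $s>d/2$, left open in \cite{kkpwr}, follows from the
same bound. For two samples the limiting variance can be slightly larger than that
of the DS estimator, and we compute it.
\end{enumerate}

\textbf{History:}
Bias correction with data splitting for integral functionals goes back to Bickel and
Ritov~\cite{bickelritov}; see also \cite{birgemassart,robins}. The study of
leave-one-out averages through their sensitivity to single observations goes back to
Rogers and Wagner~\cite{rogerswagner} and Devroye and Wagner~\cite{devroyewagner}.
The idea of blocking is not ours. It is the ``dataset size reduction'' of Feldman and
Vondr\'ak~\cite{fv19} for uniformly stable algorithms, which Bousquet, Klochkov and
Zhivotovskiy~\cite{bkz} recast in terms of moments and the triangle inequality.
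In their problem one level of blocks gives a suboptimal bound, and they use about
$\log n$ levels. Our observation is that one level suffices here, once the true
influence function has been subtracted, because the loss is absorbed by the two error
terms that the theorem already allows. Section~\ref{sec:comparison} discusses other
routes to the result.

\section{Preliminaries}
\label{sec:prelims}

Let $\Xcal\subset\RR^d$ be compact, with Lebesgue measure, and let $f,g$ be densities
on $\Xcal$ with values in $[B',B]$. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\Xcal)$, or of
$L_2(\Xcal)^2$ for pairs. For a real random variable $U$ we write
$\rms{U}=(\EE U^2)^{1/2}$, and $\VV U$ is its variance.

One notation serves for both kinds of functional. The target is $T(p_0)$, where
\[
p_0=f,\quad Z=X\sim f\qquad\text{or}\qquad p_0=(f,g),\quad Z=(X,Y)\sim f\times g .
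\]
Density estimates may be truncated or left alone. Accordingly let $J=[B',B]$ or
$J=\RR$, and let $\Pi$ clip the values of a function to $J$. The map $\Pi$ fixes $f$
and $g$ and does not increase $L_2$ distances. The functional $T$ is defined on the
convex set $\Pcal$ of $J$-valued $L_2$ functions, or of pairs of them. Members of
$\Pcal$ need not integrate to one.

We denote the influence function of $T$ at $p$ by $\psi(\cdot;p)$. For two
distributions this means the sum $\psi(z;p)=\psi_f(x;p)+\psi_g(y;p)$ of the two
partial influence functions, where $z=(x,y)$. The remainder of the von Mises
expansion of $T(p_0)$ around $p$ is
\begin{equation}
R(p)=T(p)+\EE\,\psi(Z;p)-T(p_0).
\label{eq:R}
\end{equation}
The functionals of principal interest in \cite{kkpwr} are
\begin{equation}
T(p)=\phi\Big(\int\nu(p)\Big),\qquad\text{with gradient}\qquad
G(p)=\phi'\Big(\int\nu(p)\Big)\,\nabla\nu(p).
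\label{eq:functional}
\end{equation}
For these, $\psi(z;p)=G_1(p)(x)+G_2(p)(y)-\langle G(p),p\rangle$, where the term in
$y$ is absent for one distribution.

\section{Estimating Functionals}
\label{sec:estimation}

Given i.i.d.\ observations $X_1,\dots,X_n\sim f$, the kernel density estimate (KDE)
that omits $X_i$ is
\[
\fhat_{-i}=\Pi\Big(\frac1{n-1}\sum_{k\ne i}K_h(\cdot,X_k)\Big).
\]
The usual choice is $K_h(x,y)=h^{-d}K((x-y)/h)$. We allow a general function of two
arguments so as to include boundary kernels. For one distribution put $Z_i=X_i$ and
$\phat_{-i}=\fhat_{-i}$.

For two distributions we also have an independent i.i.d.\ sample
$Y_1,\dots,Y_m\sim g$, with estimates $\ghat_{-j}$ defined in the same way. By
symmetry we take $n\ge m$. As in \cite{kkpwr}, the shorter sample is reused
cyclically. Let $j(i)\in\{1,\dots,m\}$ be congruent to $i$ modulo $m$, and put
$Z_i=(X_i,Y_{j(i)})$ and $\phat_{-i}=(\fhat_{-i},\ghat_{-j(i)})$.

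In both cases the LOO estimator of \cite{kkpwr} is
\begin{equation}
\Tloo=\frac1n\sum_{i=1}^n\big[T(\phat_{-i})+\psi(Z_i;\phat_{-i})\big].
\label{eq:loo}
\end{equation}

\section{Analysis}
\label{sec:analysis}

We first set out the hypotheses and match them with those of \cite{kkpwr}.

\begin{definition}[H\"older Class]
Let $\ell$ be the largest integer smaller than $s>0$. The class $\Sigma(s,L,B',B)$
consists of the functions on $\Xcal$ with values in $[B',B]$ that are $\ell$ times
differentiable and satisfy $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le
L|x-y|^{s-\ell}$ whenever $|\alpha|=\ell$.
\end{definition}

For a sample of size $n$ the bandwidth is a deterministic $h\asymp n^{-1/(2s+d)}$,
and we write $r_n=n^{-s/(2s+d)}$. Thus $h^s\asymp r_n$ and $h^{-d}\asymp nr_n^2$.
The kernel is required to have the two properties behind the standard rate of the
KDE~\cite{tsybakov}, namely
\begin{equation}
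\sup_y\|K_h(\cdot,y)\|^2\le C_Kh^{-d},\qquad
\|\EE K_h(\cdot,X)-f\|\le C_Kh^s ,
\label{eq:kernel}
\end{equation}
and likewise for $g$. The first holds for the usual kernel whenever $K\in L_2$. The
second follows by Jensen's inequality from the $O(r_n^2)$ mean integrated squared
error of the KDE, which \cite{kkpwr} takes as its starting point.
Appendix~\ref{app:example} checks both for an explicit kernel on the cube.

\begin{assumption}
\label{asm:smooth}
There is a constant $A$ such that $\VV\psi(Z;p_0)\le A^2$ and, for all $p,q\in\Pcal$,
\begin{align}
|R(p)|&\le A\|p-p_0\|^2, \label{eq:quad}\\
\VV\big[\psi(Z;p)-\psi(Z;q)\big]&\le A^2\|p-q\|^2. \label{eq:lip}
\end{align}
\end{assumption}

Inequality~\eqref{eq:quad} is the expansion with quadratic remainder on which
\cite{kkpwr} is based (equations (4) and (6) there), and which is obtained there from
bounded second derivatives. Inequality~\eqref{eq:lip} is Assumption~4 of that paper,
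with the second moment relaxed to a variance. That assumption is phrased for nearby
$p$ and $q$, and is applied with one constant to pairs of density estimates. The
restriction to nearby pairs makes no difference, since standard deviation is a
seminorm and a segment in $\Pcal$ can be cut into short pieces. Finally, a finite
variance replaces the bound on $\|\psi\|_\infty$ used in \cite{kkpwr}.
Lemma~\ref{lem:smooth} shows that all of Assumption~\ref{asm:smooth} is automatic for
the functionals~\eqref{eq:functional} when $\phi$ and $\nu$ have bounded first and
second derivatives.

The notation $\lesssim$ hides constants that depend only on $s$, $d$, $A$, $C_K$ and
the constants in the choice of $h$. The error bounds below are therefore uniform over
densities that share these constants.

\begin{theorem}[\textbf{LOO Estimator, One Distribution}]
\label{thm:one}
Let $f\in\Sigma(s,L,B',B)$, and suppose that \eqref{eq:kernel} and
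Assumption~\ref{asm:smooth} hold. For every $n\ge2$,
\[
\EE\big[(\Tloo-T(f))^2\big]\lesssim n^{\frac{-4s}{2s+d}}+n^{-1}.
\]
This is $O(n^{\frac{-4s}{2s+d}})$ for $s<d/2$ and $O(n^{-1})$ for $s\ge d/2$.
If $s>d/2$, then also
\[
\sqrt n\,\big(\Tloo-T(f)\big)\tod\Ncal\big(0,\VV\psi(X;f)\big).
\]
\end{theorem}

For two distributions, write $\sigma_f^2=\VV\psi_f(X;p_0)$ and
$\sigma_g^2=\VV\psi_g(Y;p_0)$. For $\rho\ge1$ with fractional part $\theta$, let
$\kappa(\rho)=1+\theta(1-\theta)/\rho^2$. This is a continuous function of $\rho$.

\begin{theorem}[\textbf{LOO Estimator, Two Distributions}]
\label{thm:two}
Let $f,g\in\Sigma(s,L,B',B)$, and suppose that \eqref{eq:kernel} and
Assumption~\ref{asm:smooth} hold. For all $n,m\ge2$,
\[
\EE\big[(\Tloo-T(f,g))^2\big]\lesssim
n^{\frac{-4s}{2s+d}}+m^{\frac{-4s}{2s+d}}+n^{-1}+m^{-1}.
\]
The first two terms dominate for $s<d/2$ and the last two for $s\ge d/2$. If $s>d/2$,
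$n\ge m\to\infty$ and $n/m\to\rho\in[1,\infty)$, then also
\[
\sqrt m\,\big(\Tloo-T(f,g)\big)\tod
\Ncal\big(0,\;\sigma_f^2/\rho+\kappa(\rho)\,\sigma_g^2\big).
\]
\end{theorem}

A normal law with variance zero is read as the point mass at zero. Both theorems are
proved in Appendix~\ref{app:loo}.

The factor $\kappa$ does not occur for the DS estimator. It appears because cycling
uses some of the $Y_j$ once more than the others. It equals $1$ when $\rho$ is an
integer. Its largest value is $9/8$, attained at $\rho=4/3$, because $\rho\ge1+\theta$
and $(1+\theta)^2-8\theta(1-\theta)=(1-3\theta)^2$.

\section{Comparison with Other Approaches}
\label{sec:comparison}

The proof in \cite{kkpwr} bounds the variance by the Efron--Stein inequality. It
resamples an observation, splits the resulting change in $\Tloo$ into three parts,
and bounds these by a supremum norm, an $L_1$ Lipschitz estimate, and an expansion
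into $(n-1)^2$ cross terms. For two distributions this is repeated for each sample,
and the variance bound contains a term $n^4/m^5$.

One step of that proof also needs repair. In Appendix~C of the arXiv version, the
expected squared $L_2$ change of the KDE under resampling of one point is bounded by
$O(n^{-2})$. For the untruncated KDE this quantity equals
\[
\frac{2}{(n-1)^2}\,\EE\|K_h(\cdot,X)-\EE K_h(\cdot,X)\|^2\asymp\frac1{n^2h^d}.
\]
With this value the argument bounds the variance only by $O(1/(nh^d))=O(r_n^2)$, which
is of larger order than $r_n^4+n^{-1}$. Theorems~\ref{thm:one} and~\ref{thm:two}
confirm that the rates stated in \cite{kkpwr} are nevertheless correct.

The simplest earlier method we know that yields these rates is ``double centering''
from the stability literature \cite{fv18,bkz,csa}. One expands the square of the
leave-one-out sum, introduces for each pair of indices an estimate that depends on
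neither observation, and shows by two conditioning steps that each covariance is an
expected product of two small differences. Bayle et al.~\cite{bayle} use stability to
prove central limit theorems for cross-validation. Chen, Syrgkanis and
Austern~\cite{csa} and Velez~\cite{velez} do so for debiased moment estimators, the
latter including leave-one-out cross-fitting. These results are not stated for
\eqref{eq:loo}, but their methods apply to it, so the normal limit in
Theorem~\ref{thm:one} is to be expected from them. Velez also shows that cross-fitting
with $O(\sqrt n)$ folds needs no stability condition. In those terms, our proof
compares $n$ folds with about $\sqrt n$ folds.

Our argument drops the pairwise step. It never examines the joint behaviour of two
leave-one-out terms, and the only cancellation it uses is that of independent centred
summands. For the same reason, the reuse of the $Y_j$ in different blocks needs no
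attention. The price is a cruder bound on the departure from linearity: we get
$r_n^2+r_nn^{-1/4}$, where double centering would give $r_n^2$. This affects neither
the mean squared error rate nor the range $s>d/2$ of the limit theorem.

\section{Conclusion}

The convergence theorem for the LOO estimator follows from the data-splitting
calculation, applied to blocks whose length is the square root of the sample size.
One bound gives the rates for one and two distributions and the limiting laws. Like
the analysis in \cite{kkpwr}, ours takes the bandwidth to be deterministic, and it
does not cover a bandwidth chosen by cross-validation on the same data.

\appendix
\section*{\Large Appendix}

\section{Auxiliary Results}
\label{app:aux}

Let $\bar f=\EE K_h(\cdot,X)$ and $\xi_k=K_h(\cdot,X_k)-\bar f$. For a nonempty set
$I\subset\{1,\dots,n\}$ define
\[
\fhat_{-I}=\Pi\Big(\bar f+\frac1{n-1}\sum_{k\notin I}\xi_k\Big).
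\]
This function does not depend on the observations in $I$, and
$\fhat_{-\{i\}}=\fhat_{-i}$. It is used only in the proof.\footnote{Without
truncation, $\fhat_{-I}$ is a conditional expectation of $\fhat_{-i}$ for $i\in I$.
In that case $\Pcal$ may be replaced throughout by any closed convex set containing
$p_0$ and the possible values of the estimates.}

\begin{lemma}[Removing a Block]
\label{lem:kde}
Under \eqref{eq:kernel}, for every $I$ and every $i\in I$,
\[
\EE\|\fhat_{-I}-f\|^4\lesssim r_n^4,\qquad
\EE\|\fhat_{-i}-\fhat_{-I}\|^2\lesssim r_n^2\,|I|/n .
\]
\end{lemma}

\begin{proof}
The $\xi_k$ are independent and centred, with
$\|\xi_k\|^2\le4C_Kh^{-d}\lesssim nr_n^2$. For any index set $M$,
\begin{equation}
\EE\Big\|\sum_{k\in M}\xi_k\Big\|^4
=\sum_{k_1,\dots,k_4\in M}
\EE\,\langle\xi_{k_1},\xi_{k_2}\rangle\langle\xi_{k_3},\xi_{k_4}\rangle
\lesssim\big(|M|\,nr_n^2\big)^2,
\label{eq:fourth}
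\end{equation}
because a term vanishes when some index occurs exactly once, and at most $3|M|^2$
terms remain. Since $\Pi$ fixes $f$ and does not increase distances,
\[
\|\fhat_{-I}-f\|\le\|\bar f-f\|+\frac1{n-1}\Big\|\sum_{k\notin I}\xi_k\Big\|,
\qquad
\|\fhat_{-i}-\fhat_{-I}\|\le\frac1{n-1}\Big\|\sum_{k\in I\setminus\{i\}}\xi_k\Big\| .
\]
The first claim follows from \eqref{eq:fourth} and $\|\bar f-f\|\lesssim r_n$, and
the second from \eqref{eq:fourth} and Jensen's inequality.
\end{proof}

The next lemma plays no part in the proof of the theorems. It checks their hypothesis
for the functionals~\eqref{eq:functional}.

\begin{lemma}[Smooth Integral Functionals]
\label{lem:smooth}
Suppose that $\nu$ has bounded first and second derivatives on $J$ (on $J^2$ for two
distributions), and that $\phi$ has bounded first and second derivatives on an
interval containing $\{\int\nu(p):p\in\Pcal\}$. Then $T(p)=\phi(\int\nu(p))$ satisfies
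Assumption~\ref{asm:smooth}, with $A$ depending only on these bounds, on $B$ and on
the volume of $\Xcal$.
\end{lemma}

\begin{proof}
As $\Xcal$ has finite volume, the maps $p\mapsto\phi'(\int\nu(p))\in\RR$ and
$p\mapsto\nabla\nu(p)\in L_2$ are bounded and Lipschitz on $\Pcal$. Hence so is their
product, say $\|G(p)\|\le C$ and $\|G(p)-G(q)\|\le C\|p-q\|$. The term
$\langle G(p),p\rangle$ in $\psi$ does not affect variances, $X$ and $Y$ are
independent, and $f,g\le B$. Therefore
\[
\VV\psi(Z;p_0)\le BC^2,\qquad
\VV[\psi(Z;p)-\psi(Z;q)]\le B\|G(p)-G(q)\|^2\le BC^2\|p-q\|^2 .
\]
Also $\EE\psi(Z;p)=\langle G(p),p_0-p\rangle$. Integrating the derivative of $T$ along
the segment from $p$ to $p_0$ gives
\[
|R(p)|=\Big|\int_0^1\big\langle G(p)-G(p+t(p_0-p)),\,p_0-p\big\rangle\,dt\Big|
\le\frac C2\|p-p_0\|^2. \qedhere
\]
\end{proof}

\section{Analysis of the LOO Estimator}
\label{app:loo}

We prove Theorems~\ref{thm:one} and~\ref{thm:two} together. For one distribution, set
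$m=n$ and ignore everything that involves $g$ or $Y$.

\subsection{Rates of Convergence}

Recall that $n\ge m$, and put $r=r_m\ge r_n$ and
$\phat_{-I}=(\fhat_{-I},\ghat_{-j(I)})$. Lemma~\ref{lem:kde}, applied to each sample,
gives for $i\in I$
\begin{equation}
\EE\|\phat_{-I}-p_0\|^4\lesssim r^4,\qquad
\EE\|\phat_{-i}-\phat_{-I}\|^2\lesssim r^2|I|/m .
\label{eq:pair}
\end{equation}
Taking $p=p_0$ in \eqref{eq:quad} shows that $\EE\psi(Z;p_0)=0$. For $p\in\Pcal$ let
\[
D(z;p)=\psi(z;p)-\EE\psi(Z;p)-\psi(z;p_0).
\]
For fixed $p,q\in\Pcal$, this definition and \eqref{eq:lip} give
\begin{equation}
\EE D(Z;p)=0,\qquad D(\cdot;p_0)=0,\qquad \rms{D(Z;p)-D(Z;q)}\le A\|p-q\| .
\label{eq:D}
\end{equation}
By \eqref{eq:R} and \eqref{eq:loo},
\begin{equation}
\Tloo-T(p_0)=\underbrace{\frac1n\sum_{i=1}^n\psi(Z_i;p_0)}_{S}
+\frac1n\sum_{i=1}^nR(\phat_{-i})+\frac1n\sum_{i=1}^nD(Z_i;\phat_{-i}).
\label{eq:decomp}
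\end{equation}

\textbf{The first two averages.}
Let $w_j$ be the fraction of the indices $i\le n$ with $j(i)=j$. Then $\sum_jw_j=1$
and $w_j\le\lceil n/m\rceil/n\le2/m$. The variable
$S=\frac1n\sum_i\psi_f(X_i;p_0)+\sum_jw_j\psi_g(Y_j;p_0)$ has mean zero and
independent summands, so
\begin{equation}
\EE S^2=\frac{\sigma_f^2}{n}+\sigma_g^2\sum_jw_j^2\le\frac{2A^2}{m}.
\label{eq:S}
\end{equation}
By \eqref{eq:quad}, and \eqref{eq:pair} with $I=\{i\}$, we have
$\rms{R(\phat_{-i})}\lesssim r^2$ for each $i$. The same bound holds for the average.

\textbf{The third average.}
Let $b=\lfloor\sqrt m\rfloor$. Cut $\{1,\dots,n\}$ into blocks of $b$ consecutive
indices, adding any leftover indices to the last block. Fix a block $I$. Since
$b\le|I|\le2b-1\le m$, the indices $j(i)$ with $i\in I$ are distinct. Hence
$(Z_i)_{i\in I}$ are independent copies of $Z$, and they are independent of
$\phat_{-I}$. Conditioning on $\phat_{-I}$ and using \eqref{eq:D} and \eqref{eq:pair},
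\begin{equation}
\rms{\frac1{|I|}\sum_{i\in I}D(Z_i;\phat_{-I})}^2
\le\frac{A^2\,\EE\|\phat_{-I}-p_0\|^2}{|I|}\lesssim\frac{r^2}{\sqrt m}.
\label{eq:split}
\end{equation}
For each $i\in I$, the variable $Z_i$ is independent of the pair
$(\phat_{-i},\phat_{-I})$. Conditioning on this pair and using \eqref{eq:D} and
\eqref{eq:pair} again,
\begin{equation}
\rms{D(Z_i;\phat_{-i})-D(Z_i;\phat_{-I})}^2
\le A^2\,\EE\|\phat_{-i}-\phat_{-I}\|^2\lesssim\frac{r^2}{\sqrt m}.
\label{eq:swap}
\end{equation}
By \eqref{eq:split}, \eqref{eq:swap} and the triangle inequality, the average of
$D(Z_i;\phat_{-i})$ over any block has norm $\lesssim rm^{-1/4}$. The third average in
\eqref{eq:decomp} is a convex combination of block averages, so it obeys the same
bound. Thus
\begin{equation}
\rms{\Tloo-T(p_0)-S}\lesssim r^2+r\,m^{-1/4}.
\label{eq:linear}
\end{equation}
Since $2rm^{-1/4}\le r^2+m^{-1/2}$, the bounds \eqref{eq:S} and \eqref{eq:linear} give
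\[
\EE\big[(\Tloo-T(p_0))^2\big]\lesssim r^4+m^{-1}=m^{\frac{-4s}{2s+d}}+m^{-1}.
\]
This proves the rates in both theorems. \qed

\subsection{Asymptotic Normality}

If $s>d/2$ then $r=o(m^{-1/4})$, so the right side of \eqref{eq:linear} is
$o(m^{-1/2})$. It remains to find the limit of $\sqrt m\,S$. For one distribution this
is given by the classical central limit theorem.

For two distributions, $\EE S=0$, so we may centre each summand of $S$. Then
$\sqrt m\,S$ is a weighted sum of two independent centred i.i.d.\ sequences with
finite variances. The weights are at most $2/\sqrt m$ and their squares have bounded
sum, so Lindeberg's condition holds. Let $\theta$ be the fractional part of $n/m$.
A proportion $\theta$ of the $m$ counts $nw_j$ equal $\lfloor n/m\rfloor+1$, and the
others equal $\lfloor n/m\rfloor$. Their mean square is therefore
$(n/m)^2+\theta(1-\theta)$, which gives $m\sum_jw_j^2=\kappa(n/m)$. By \eqref{eq:S}
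and the continuity of $\kappa$, the variance of $\sqrt m\,S$ tends to
$\sigma_f^2/\rho+\kappa(\rho)\sigma_g^2$. The Lindeberg--Feller theorem completes the
proof. \qed

\begin{remark}[The DS Estimator]
The DS result \cite[Theorem 6]{kkpwr} is the same argument without the replacement
step \eqref{eq:swap}. There a single estimate $\phat$ is built from half of each
sample, and $\psi_f,\psi_g$ are averaged over the other halves. Write $D(z;p)$ as a
centred function of $x$ plus a centred function of $y$. By independence and
\eqref{eq:D}, each has norm at most $A\|p-p_0\|$. Conditioning on $\phat$ as in
\eqref{eq:split} bounds their averages by $O(rm^{-1/2})$, and
$\rms{R(\phat)}\lesssim r^2$ as before. After exchanging the halves and averaging, we
obtain \eqref{eq:linear} for the DS estimator with all $w_j=1/m$. The same rates and
limits follow, with $\kappa$ replaced by $1$.
\end{remark}

\section{An Illustrative Example: The KL Divergence on the Cube}
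\label{app:example}

Let $\Xcal=[0,1]^d$ and $f,g\in\Sigma(s,L,B',B)$ with $B'>0$. We verify every
hypothesis for $T(f,g)=\int f\log(f/g)$.

\textbf{The kernel.}
Choose a polynomial $k$ on $[0,1]$, extended by zero, with $\int k=1$ and
$\int u^ak(u)\,du=0$ for $a=1,\dots,\ell$. It exists because the Gram matrix of
$1,u,\dots,u^\ell$ is invertible. Let $\epsilon(t)=1$ for $t\le1/2$ and
$\epsilon(t)=-1$ otherwise. For $h\le1/2$ put
\[
K_h(x,y)=h^{-d}\prod_{a=1}^dk\big(\epsilon(x_a)(y_a-x_a)/h\big).
\]
This kernel is bounded by $\|k\|_\infty^dh^{-d}$ and vanishes unless
$\max_a|x_a-y_a|\le h$, which gives the first part of \eqref{eq:kernel}. Its window
points into the cube, so
\[
\EE K_h(x,X)=\int_{[0,1]^d}
f\big(x_1+h\epsilon(x_1)u_1,\dots,x_d+h\epsilon(x_d)u_d\big)\prod_ak(u_a)\,du .
\]
Expand $f$ around $x$ to order $\ell$. Every nonconstant monomial integrates to zero,
and the remainder is $O(Lh^s)$ uniformly in $x$. This gives the second part of
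\eqref{eq:kernel}, and the same holds for $g$.

\textbf{The estimator.}
Take $J=[B',B]$, $\phi(t)=t$ and $\nu(u,v)=u\log(u/v)$. The first two derivatives of
$\nu$ are bounded on $J^2$, so Lemma~\ref{lem:smooth} applies. Here
$G(p)=(1+\log(p_1/p_2),\,-p_1/p_2)$ and $\langle G(p),p\rangle=T(p)$, so
\[
\Tloo=1+\frac1n\sum_{i=1}^n\bigg[
\log\frac{\fhat_{-i}(X_i)}{\ghat_{-j(i)}(X_i)}
-\frac{\fhat_{-i}(Y_{j(i)})}{\ghat_{-j(i)}(Y_{j(i)})}\bigg].
\]
Theorem~\ref{thm:two} holds for this estimator with
$\sigma_f^2=\VV[\log(f(X)/g(X))]$ and $\sigma_g^2=\VV[f(Y)/g(Y)]$.

\end{document}
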